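# A Sharp Threshold for Exact Reciprocity in Resource Exchange on Random Networks with Exponential Endowments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair allocation of a resource exchange network is read off its bottleneck decomposition. An agent gets back exactly what it gives only if it lies in the pair of $\alpha$-ratio 1. We ask when a positive fraction of the agents do so, and we answer this for the Erdős–Rényi network $G(n,c/n)$ with fixed $c$ and independent exponential endowments. The fraction converges in probability to an explicit number $\theta(c)$, which is positive if and only if $c>2e$. For $c\ne 2e$, with high probability every pair of $\alpha$-ratio in $(0,1)$ has $O(\log n)$ agents. We also determine the limit law of the exchange ratios and the asymptotic expected number of pairs. In the same model, the edge relaxation of maximum weight independent set is known to be asymptotically tight for $c\le 2e$. We show that it has a linear gap for every $c>2e$.

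**Keywords:** Resource Exchange · Bottleneck Decomposition · Fair Allocation · Random Graph · Phase Transition

## 1 Introduction

In peer-to-peer systems and community networks, participants pay for their neighbors' resources with resources of their own. The standard model is an undirected graph $G=(V,E;w)$ in which agent $v$ divides an endowment $w_v$ among its neighbors. The *exchange ratio* $\beta_v$ is the amount that $v$ receives divided by $w_v$.

Wu and Zhang [14] introduced the *bottleneck decomposition* of such a network and built from it a market equilibrium with proportional response. Georgiadis, Iosifidis and Tassiulas [8] studied the allocations whose exchange ratios are lexicographically optimal. Yan and Zhu [15] gave a polynomial time algorithm for the decomposition and proved that the resulting allocation is fair in both senses. Other work concerns its incentives, for example under Sybil attacks [4].

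A fair allocation need not compensate everyone. The agents with $\beta_v=1$ form a single pair of the decomposition, which we call the *balanced pair*, and this pair may be empty. Every other agent is a net donor or a net recipient. How many links does a large network with unequal endowments need before a positive fraction of its agents are exactly compensated? To our knowledge this question has not been studied.

In this paper we answer it for $G(n,c/n)$ with fixed $c>0$ and independent exponential endowments. Let $p_-\le p_+$ be the smallest and largest values of $p$ among the solutions of
$$p=e^{-cq/2},\qquad q=e^{-cp/2}.$$
We prove that the balanced pair has $(p_+-p_-)n+o(n)$ agents with high probability. It has linear size exactly when $c>2e\approx5.44$, and it then grows quickly: it holds about 53% of the agents at $c=6$ and 95% at $c=10$. For $c\neq 2e$, the other non-isolated agents trade in groups of size $O(\log n)$. We also find the limit law of all exchange ratios.

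The closest earlier work is on independent sets. Gamarnik, Nowicki and Swirszcz [7] found the constant $2e$ as the point where correlation decay ends for maximum weight independent sets with exponential weights, and they computed the optimum for $c\le2e$. We borrow their use of the memoryless property. Sanghavi and Shah [13] proved that the edge relaxation is asymptotically tight in the same range. The balanced pair is the half-integral part of that relaxation, so its smallness for $c\le 2e$ is essentially due to these authors. Our contribution to this problem is the range $c>2e$. There we determine the value of the relaxation and the size of its half-integral part, and we show that it is not tight.

For unweighted matchings, an analogous transition at $c=e$ was found by leaf removal [10, 2]. The cavity method gives limit formulas for matchings and capacitated allocations [3, 11], and for Hajek's balanced loads [9, 1]. Section 3 is a self-contained argument in this tradition. Such formulas depend only on the local structure of the graph, so they cannot decide our question. A random bipartite graph can have the same local structure as $G(n,c/n)$, yet its balanced pair is almost surely empty, because the two sides of the pair would need equal weight. A related failure of locality occurs for random parity matrices [5].

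Our main step therefore separates ratio exactly 1 from ratio $1+o(1)$. We compute in two ways what happens to an additional agent with a very small endowment. By strict convexity, the two answers agree only if almost all agents with ratio near 1 have ratio exactly 1.

Section 2 recalls the bottleneck decomposition. Section 3 derives the law of the exchange ratios. Section 4 treats the balanced pair, the other pairs and independent sets, and Section 5 concludes. Two elementary proofs are in the Appendix.

## 2 Preliminary

For $S\subseteq V$, let $w(S)=\sum_{v\in S}w_v$, and let $\Gamma(S)$ be the set of vertices with a neighbor in $S$.

**Definition 1 (Bottleneck Decomposition [14]).** In a connected graph with at least two vertices, let $B_1$ be the largest nonempty set minimizing $w(\Gamma(S))/w(S)$. Put $C_1=\Gamma(B_1)$ and $\alpha_1=w(C_1)/w(B_1)$. Delete $B_1\cup C_1$ and repeat until no vertex remains. This gives the pairs $(B_i,C_i)$ and their $\alpha$-ratios $\alpha_i$.

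It is known [14, 15] that $0<\alpha_1<\dots<\alpha_k\le1$. If $\alpha_i<1$, then $B_i$ is independent and disjoint from $C_i$. If $\alpha_i=1$, then $B_i=C_i$. The fair allocation, known as the BD Mechanism, has $\beta_v=\alpha_i$ on $B_i$ and $\beta_v=1/\alpha_i$ on $C_i$.

In a disconnected graph we decompose each component and merge pairs of equal $\alpha$-ratio. Isolated agents have $\beta_v=0$ and belong to no pair. We abbreviate $\{v:\beta_v<\alpha\}$ to $\{\beta<\alpha\}$.

**Definition 2 (Balanced and Unbalanced Pairs).** The balanced pair is $K=\{\beta=1\}$. A pair with $\alpha_i<1$ is unbalanced.

For example, take a triangle with weights $2,2,2$, join one corner to a vertex $x$ of weight 1, and join $x$ to a leaf $y$ of weight 3. Then $(\{y\},\{x\})$ is an unbalanced pair with $\alpha_1=1/3$, and $K$ is the triangle.

**Proposition 1 ([14, 15]).** *The exchange ratios satisfy:*

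*(P1) $\beta_u\beta_v\ge1$ for every edge $uv$.*

*(P2) There is an allocation in which every non-isolated $v$ distributes all of $w_v$ among neighbors $u$ with $\beta_u\beta_v=1$, and every $u$ receives $\beta_uw_u$.*

The allocation in (P2) is the BD Mechanism. Property (P1) holds because the neighbors of $B_i$ lie in $C_1\cup\dots\cup C_i$.

A *labeling* is a vector $z\in\{-1,0,1\}^V$ with $z_u+z_v\le0$ on every edge. Its value is $w\cdot z$. Let
$$F=\sum_v(1-\beta_v)_+w_v$$
be the total shortfall of the net donors.

**Lemma 1.** *Let $\beta\ge 0$ satisfy (P1) and (P2), and let $\alpha>0$.*

*(1) The set $\{\beta<\alpha\}$ is the smallest maximizer of $\alpha w(S)-w(\Gamma(S))$, and its neighborhood is $\{\beta>1/\alpha\}$. It is the only maximizer if no $\beta_v$ equals $\alpha$. In particular, (P1) and (P2) determine $\beta$.*

*(2) Every labeling satisfies $F-w\cdot z\ge\sum_{v:z_v\ne1}(1-\beta_v)_+w_v$. For $\alpha\le1$, the labeling $z^\alpha=\mathbf 1_{\{\beta<\alpha\}}-\mathbf 1_{\{\beta>1/\alpha\}}$ has value at least $F-(1-\alpha)w(V)$. In particular, $z^1$ is optimal and has value $F$.*

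*Proof.* A set $S$ receives only from $\Gamma(S)$, so
$$\alpha w(S)-w(\Gamma(S))\le\sum_{v\in S}(\alpha-\beta_v)w_v.\tag{1}$$
For $S=\{\beta<\alpha\}$, (P1) gives $\Gamma(S)\subseteq\{\beta>1/\alpha\}$. By (P2), every agent in the latter set sends everything to $S$. So the two sets coincide and (1) is an equality. This proves part (1), and it shows that $w\cdot z^\alpha=\sum_{\beta_v<\alpha}(1-\beta_v)w_v$.

For any labeling $z$, the set $S=\{z=1\}$ has $\Gamma(S)\subseteq\{z=-1\}$. Hence $w\cdot z\le w(S)-w(\Gamma(S))$, and (1) with $\alpha=1$ gives part (2). $\square$

From now on $G=G(n,c_n/n)$ with $c_n\to c\in(0,\infty)$. The weights are independent of each other and of $G$. Except in Section 3.1, they are exponential with mean 1. We write "w.h.p." for "with probability tending to 1". Limits and $o(\cdot)$ terms involving random quantities are in probability unless stated otherwise.

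## 3 Distribution of the Exchange Ratios

We proceed in two phases. First we derive a fixed-point equation, allowing slightly perturbed weights because Section 4 needs them. Then we solve it for exponential weights.

### 3.1 Deriving a Fixed-Point Equation

In this subsection the weights are independent copies of $W=h(W_0)$. Here $W_0$ is exponential with mean 1, and $h$ is continuous and strictly increasing with $x/2\le h(x)\le2x$.

Let $\widehat G$ be the bipartite graph underlying the flow network of [15]. It has a left vertex $v$ and a right vertex $\tilde v$ for each agent, and edges $u\tilde v$ and $v\tilde u$ for each $uv\in E$. At *level* $\alpha\in(0,1]$, vertex $v$ weighs $\alpha w_v$ and $\tilde v$ weighs $w_v$.

For an induced subgraph $J$, let $M_J(\alpha)$ be the maximum weight of an independent set. The *gain* of a vertex $a$ of $J$ is
$$X_J(a,\alpha)=M_J(\alpha)-M_{J-a}(\alpha).$$
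For a set $Z$ of vertices of $\widehat G$, let $w(Z)$ be its weight at level 1. The *left weight* of a path is $w$ of its set of left vertices.

The next lemma says that a distant change affects a gain no more than a small change of level does. Its proof is in the Appendix.

**Lemma 2.** *Let $J,J'$ be induced subgraphs containing $a$, let $Z=V(J)\triangle V(J')$, and let $0<\alpha<\alpha+\delta\le1$. Suppose that every path from $a$ to $Z$ within $V(J)\cup V(J')$ has left weight at least $w(Z)/\delta$. If $a$ is a left vertex, then $X_J(a,\alpha)\le X_{J'}(a,\alpha+\delta)$. If $a$ is a right vertex, then $X_J(a,\alpha+\delta)\le X_{J'}(a,\alpha)$.*

Fix $\alpha<1$. Let $A_v$ be the decrease of $M_{\widehat G-v}(\alpha)$ when the neighbors of $v$ are also deleted. Define $\tilde A_v$ in the same way for $\tilde v$. The gains of $v$ and $\tilde v$ in $\widehat G$ are then $(\alpha w_v-A_v)_+$ and $(w_v-\tilde A_v)_+$.

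Almost surely no exchange ratio equals $\alpha$ or $1/\alpha$. By Lemma 1, the maximum weight independent set of $\widehat G$ is then unique, and
$$\beta_v<\alpha\iff\alpha w_v>A_v,\qquad\beta_v<1/\alpha\iff w_v>\tilde A_v.\tag{2}$$

Let $\mu_{n,\alpha}$ be the empirical law of the triples $(w_v,A_v,\tilde A_v)$. These random measures are tight, since $A_v,\tilde A_v\le w(\Gamma(v))$. For a law $\mu$ on triples, let $\mathcal T_\alpha\mu$ be the law of
$$\Big(W,\ \sum_{i=1}^N(W_i-\tilde A_i)_+,\ \sum_{i=1}^N(\alpha W_i-A_i)_+\Big).$$
Here $N$ is Poisson with mean $c$, the triples $(W_i,A_i,\tilde A_i)$ have law $\mu$, and $W$, $N$ and the triples are independent.

**Lemma 3.** *Every sequence of values of $n$ has a subsequence with the following property. For all but countably many $\alpha\in(0,1)$, every limit point in distribution of $\mu_{n,\alpha}$ along the subsequence is almost surely a fixed point of $\mathcal T_\alpha$.*

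*Proof.* Fix three agents $o,o',u$ and put $H=G-\{o,o'\}$. By Lemma 2 with $J=J'$, left gains are nondecreasing in the level and right gains are nonincreasing. So the functions
$$\alpha\mapsto\mathbb E[X_{\widehat H}(u,\alpha)-X_{\widehat H}(\tilde u,\alpha)]$$
are nondecreasing and uniformly bounded. Choose a subsequence along which they converge pointwise, and let $\alpha$ be a continuity point of the limit. Then
$$\lim_{\delta\to0}\limsup_n\mathbb E\,|X_{\widehat H}(a,\alpha+\delta)-X_{\widehat H}(a,\alpha-\delta)|=0\qquad(a=u,\tilde u).\tag{3}$$

Let $\ell\to\infty$ so slowly that w.h.p. the balls of radius $3\ell$ around $o,o',u$ in $G$ are disjoint trees. Fix $R>0$. Call a path of length $2\ell$ from a given agent *light* if its $\ell$ agents at odd positions, or its $\ell$ agents at positive even positions, have total weight below $R$. The expected number of light paths is at most $2c_n^{2\ell}(2R)^\ell/\ell!\to0$. Thus w.h.p. every path of length at least $2\ell$ in $\widehat G$ from a copy of $o$, $o'$ or $u$ has left weight at least $R$, even without its first vertex.

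We apply Lemma 2 twice. In both cases $w(Z)$ is bounded in probability, so the hypothesis holds w.h.p. for each fixed $\delta$.

First compare $\widehat G$ with $\widehat H$ at a copy $a$ of $u$. W.h.p. $X_{\widehat G}(a,\alpha)$ lies between $X_{\widehat H}(a,\alpha-\delta)$ and $X_{\widehat H}(a,\alpha+\delta)$. By (3),
$$X_{\widehat G}(a,\alpha)=X_{\widehat H}(a,\alpha)+o(1).\tag{4}$$

Next let $u_1,u_2,\dots$ be the neighbors of $o$, and put $J_i=\widehat G-\{o,\tilde u_1,\dots,\tilde u_{i-1}\}$. By telescoping, $A_o=\sum_iX_{J_i}(\tilde u_i,\alpha)$. Compare $J_i$ with $\widehat H$. A path in $\widehat G-o$ from $\tilde u_i$ to $V(J_i)\triangle V(\widehat H)$ must leave the tree around $o$. With $o$ prepended it is one of the long paths above, so Lemma 2 applies. The edges at $o$ are independent of $H$, so (3) also holds when summed over the neighbors of $o$. The same reasoning applies to $\tilde o$, and therefore
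$$A_o=\sum_iX_{\widehat H}(\tilde u_i,\alpha)+o(1),\qquad\tilde A_o=\sum_iX_{\widehat H}(u_i,\alpha)+o(1).\tag{5}$$
The same holds for $o'$.

Let $\psi$ be a bounded Lipschitz function of triples, let $\psi_v$ be its value at agent $v$, and put $\tau=(\mathcal T_\alpha\mu_{n,\alpha})(\psi)$. By symmetry,
$$\mathbb E(\mu_{n,\alpha}(\psi)-\tau)^2=\mathbb E[(\psi_o-\tau)(\psi_{o'}-\tau)]+o(1).$$
The number $\tau$ depends only on the empirical law of the pairs of gains in $\widehat G$. By (4), we may replace it with the corresponding number $\tau_H$ for $\widehat H$.

Given $H$ and its weights, the weights of $o,o'$ and their neighborhoods in $H$ are independent. By (5) and Poisson approximation, $\psi_o$ and $\psi_{o'}$ are within $o(1)$ of conditionally independent variables with conditional mean $\tau_H+o(1)$. So the right side tends to 0. Since $\mathcal T_\alpha$ is weakly continuous, the lemma follows. $\square$

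Under a fixed point, $W$ has no atoms and is independent of $(A,\tilde A)$. Hence the indicators in (2) pass to the limit, also when multiplied by a continuous function of the weight with at most linear growth. The label $z^\alpha_v$ corresponds to
$$\zeta=\mathbf 1\{\alpha W>A\}+\mathbf 1\{W>\tilde A\}-1.$$
We call $\mathbb E[W\zeta]$ the *value* of the fixed point.

### 3.2 Solving the Equation for Exponential Weights

Let $W$ be exponential and take a fixed point of $\mathcal T_\alpha$, where $0<\alpha\le1$. Put $p=\Pr(\alpha W>A)$ and $q=\Pr(W>\tilde A)$. Write $Y_\lambda$ for the sum of a Poisson($\lambda$) number of independent exponentials of mean 1.

By the memoryless property, $(W-\tilde A)_+$ is exponential with probability $q$ and zero otherwise. Hence $A$ is distributed as $Y_{cq}$. Likewise $\tilde A$ is distributed as $\alpha Y_{cp}$. Since $\mathbb Ee^{-sY_\lambda}=e^{-\lambda s/(1+s)}$, we obtain
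$$p=\exp\Big(-\frac{cq}{1+\alpha}\Big),\qquad q=\exp\Big(-\frac{c\alpha p}{1+\alpha}\Big).\tag{6}$$
Using $\mathbb E[W;W>x]=(1+x)e^{-x}$, the value of the fixed point is
$$p+q-1+\frac{2c\alpha pq}{(1+\alpha)^2}.\tag{7}$$

System (6) may have several solutions. The next lemma, proved in the Appendix, identifies the relevant ones.

**Lemma 4.** *(1) For $0<\alpha<1$, system (6) has exactly one solution $(p(\alpha),q(\alpha))$ with $p\le q$. It is continuous in $\alpha$, tends to $(e^{-c},1)$ as $\alpha\to0$, and tends to $(p_-,p_+)$ as $\alpha\to1$.*

*(2) For $\alpha=1$ and $c\le2e$, the solution is unique, so $p_-=p_+$. For $\alpha=1$ and $c>2e$, the solutions are $(p_-,p_+)$, $(p_+,p_-)$ and $(p_*,p_*)$, where $p_-<p_*<p_+$. The last has strictly smaller value (7) than the other two.*

*(3) For the solution in (1), $c^2\alpha pq/(1+\alpha)^2<1$. If $c\ne2e$, the supremum of this quantity over $0<\alpha<1$ is also below 1.*

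**Theorem 1.** *For $G(n,c/n)$ with independent exponential weights and every $0<\alpha<1$,*
$$\frac{|\{\beta<\alpha\}|}n\to p(\alpha),\qquad\frac{|\{\beta<1/\alpha\}|}n\to q(\alpha).$$
*Moreover, $F/n\to f:=p_-+p_+-1+cp_-p_+/2$.*

*Proof.* It suffices to prove this along each subsequence supplied by Lemma 3. At a non-exceptional level, every limit of the two fractions solves (6). It has $p\le q$, because $\{\beta<\alpha\}\subseteq\{\beta<1/\alpha\}$. So it equals $(p(\alpha),q(\alpha))$. Monotonicity of the fractions and continuity of the limits extend this to all levels.

At non-exceptional levels, $w\cdot z^\alpha/n$ converges to (7). Let $\alpha\to1$ and apply Lemma 1(2) to get $F/n\to f$. $\square$

## 4 Balanced Pair, Unbalanced Pairs and Independent Sets

Theorem 1 leaves a fraction $\theta(c):=p_+-p_-$ of agents with ratio $1+o(1)$. We now show that almost all of them are in $K$.

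### 4.1 The Balanced Pair

The first step is to find the average label of agents of a given weight in any nearly optimal labeling. For $x>0$, put
$$m(x)=\Pr(Y_{cp_-}<x)+\Pr(Y_{cp_+}<x)-1.$$
This function is continuous, and
$$\int_0^\infty m(x)e^{-x}dx=p_-+p_+-1,\qquad m(0+)=e^{-cp_-}+e^{-cp_+}-1.\tag{8}$$

**Lemma 5.** *Along a sequence of values of $n$, let $z$ be random labelings with $w\cdot z=F-o(n)$. For every continuously differentiable $\varphi$ with compact support in $(0,\infty)$,*
$$\frac1n\sum_v\varphi(w_v)z_v\to L:=\int_0^\infty\varphi(x)m(x)e^{-x}dx.$$

*Proof.* Suppose not. After replacing $\varphi$ by $-\varphi$ if necessary and passing to a subsequence, there is $\varepsilon>0$ such that the left side exceeds $L+\varepsilon$ with probability at least $\varepsilon$.

For small $t>0$, the weights $w'_v=w_v+t\varphi(w_v)$ meet the assumptions of Section 3.1. Apply Lemma 3 to them and choose a non-exceptional level $\alpha\in(1-t^2,1)$. Let $z'$ be the labeling $z^\alpha$ for the weights $w'$. By Lemma 1(2),
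$$w'\cdot z'\ge w'\cdot z-t^2w'(V),\qquad w\cdot z'\le F=w\cdot z+o(n).$$
The first inequality gives $w'\cdot z'/n\ge f-O(t)$ w.h.p. Subtracting the second from the first and dividing by $tn$ gives, w.h.p.,
$$\frac1n\sum_v\varphi(w'_v)z'_v\ge\frac1n\sum_v\varphi(w_v)z_v-O(t).$$
Here we used $\varphi(w'_v)=\varphi(w_v)+O(t)$. The implied constants depend only on $\varphi$.

By Lemma 3, there is therefore a fixed point for the perturbed weight law and the level $\alpha$ such that
$$\mathbb E[W\zeta]\ge f-O(t),\qquad\mathbb E[\varphi(W)\zeta]\ge L+\varepsilon-O(t).$$
These fixed points are tight as $t\to0$, since $A$ and $\tilde A$ are stochastically dominated by $2Y_c$. Any weak limit is a fixed point of $\mathcal T_1$ with exponential weights. Both expectations pass to the limit, because the limiting $W$ has no atoms and is independent of $(A,\tilde A)$.

The limit has value at least $f$. By Lemma 4(2), its pair $(p,q)$ is $(p_-,p_+)$ or $(p_+,p_-)$. In either case $\mathbb E[\varphi(W)\zeta]=L$, a contradiction. $\square$

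The second step uses exact optimality. We state it for two sets of labels, since the second set is needed in Section 4.3.

**Lemma 6.** *Let $\Lambda$ be $\{-1,0,1\}$ or $\{-1,1\}$, and let $z$ be the almost surely unique labeling of maximum value with entries in $\Lambda$. Put $P=|\{z=1\}|/n$ and $Q=|\{z\ge0\}|/n$. If $w\cdot z=F-o(n)$ along a sequence of values of $n$, then $P\to p_-$ and $Q\to p_+$ along that sequence.*

*Proof.* Apply Lemma 5 with $\varphi$ approximating the constant 1. By (8),
$$P+Q\to p_-+p_+.\tag{9}$$
For fixed $\alpha<1$, Lemma 1(2) shows that the agents with $\beta_v<\alpha$ and $z_v\ne1$ have total weight $o(n)$. There are only $o(n)$ of them, since at most $\varepsilon n+o(n)$ agents weigh less than $\varepsilon$. Theorem 1, with $\alpha\to1$, gives
$$p_--o(1)\le P\le Q.\tag{10}$$

Add an agent $o$ with an exponential weight, and join it to each old agent independently with probability $c_n/n$. Let $z^+$ be the optimal labeling of the new graph with entries in $\Lambda$. Put $m_n(x)=\mathbb E[z^+_o\mid w_o=x]$. We evaluate this in two ways.

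*First evaluation.* Adding $o$ changes the optimal value for either set of labels by at most $w_o$. So Lemma 5 applies to $z^+$ on the graph with $n+1$ agents. By symmetry among the agents,
$$\int_0^\infty\varphi(x)m_n(x)e^{-x}dx\to\int_0^\infty\varphi(x)m(x)e^{-x}dx$$
for every $\varphi$ as in that lemma. An agent's optimal label is nondecreasing in its own weight, so $m_n$ is nondecreasing. As $m$ is continuous, $m_n(x)\to m(x)$ for every $x>0$.

*Second evaluation.* Define the *margin* of an old agent $u$ as the least loss of value in $G$ when $u$ must take a label in $\Lambda$ other than $z_u$. With everything but $w_u$ fixed, the best value with label $j$ at $u$ is $jw_u$ plus a constant. So a margin of at most $2x$ confines $w_u$ to at most three intervals, each of length at most $4x$. This has probability at most $12x$.

The edges at $o$ are independent of the old graph and its weights. Thus, with probability at least $1-12c_nx$, all neighbors of $o$ have margin above $2x$. If $w_o=x$, changing the label of $o$ gains at most $2x$. On this event the neighbors therefore keep their labels, and $o$ takes the largest label compatible with them:
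$$z^+_o=\mathbf 1\{\text{no neighbor has }z_u=1\}+\mathbf 1\{\text{no neighbor has }z_u\ge0\}-1.$$
Averaging over the edges at $o$ gives
$$\big|m_n(x)+1-\mathbb E[e^{-cP}+e^{-cQ}]\big|\le24c_nx+o(1).$$

Let $n\to\infty$ and then $x\to0$. By (8),
$$\mathbb E[e^{-cP}+e^{-cQ}]\to e^{-cp_-}+e^{-cp_+}.\tag{11}$$
Put $g(y)=e^{-cy}+e^{-c(p_-+p_+-y)}$. By (9) and (11), $\mathbb E\,g(P)\to g(p_-)$. By (9) and (10), $P$ lies within $o(1)$ of the interval $[p_-,(p_-+p_+)/2]$. On this interval $g$ attains its maximum only at $p_-$. Hence $P\to p_-$, and (9) gives $Q\to p_+$. $\square$

We can now state the main result.

**Theorem 2.** *For $G(n,c/n)$ with independent exponential weights,*
$$\frac{|\{\beta<1\}|}n\to p_-,\qquad\frac{|K|}n\to\theta(c),\qquad\frac{|\{\beta>1\}|}n\to1-p_+.$$
*The limit $\theta(c)=p_+-p_-$ is positive if and only if $c>2e$. For every $c$, the largest unbalanced pair has $o(n)$ agents.*

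*Proof.* Apply Lemma 6 to $z^1$, which is optimal by Lemma 1(2). The threshold is given by Lemma 4(2).

The limits in Theorem 1 now extend to $\alpha\to1$. They extend to $\alpha\to0$ because there are $e^{-c}n+o(n)$ isolated agents. The fractions are monotone in $\alpha$ and their limits are continuous, so the convergence is uniform on $(0,1)$. The two sides of an unbalanced pair give jumps of these fractions, and hence have size $o(n)$. $\square$

The Appendix also gives a parametric form. For $c>2e$ we have $\theta(c)=2x/c$, where $x>0$ solves
$$c=\frac{2x}{1-e^{-x}}\exp\Big(\frac{x}{e^x-1}\Big).$$
Expanding at $x=0$ gives $\theta(c)\sim\sqrt{12(c-2e)/e^3}$ as $c\downarrow2e$.

### 4.2 The Unbalanced Pairs

We count unbalanced pairs through their spanning trees, as Erdős and Rényi [6] counted small components.

Let $B,C$ be disjoint sets of sizes $b,d\ge1$, and put $s=b+d$. Let $T$ be a spanning tree of the complete bipartite graph on $(B,C)$. We say that $T$ *carries* $\alpha$ if there are positive numbers $y_e$ on its edges which sum to $\alpha w_u$ at each $u\in B$ and to $w_v$ at each $v\in C$. This forces $\alpha=w(C)/w(B)$.

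**Lemma 7.** *The probability that $T$ carries a number in a Borel set $I\subseteq(0,1)$ is*
$$\int_I(s-1)\alpha^{d-1}(1+\alpha)^{-s}d\alpha.$$

*Proof.* The map $(y,\alpha)\mapsto(w_v)_{v\in B\cup C}$ is injective. Multiply the rows of its Jacobian matrix indexed by $B$ by $\alpha$. The result is the incidence matrix of $T$ with one more column, equal to $-w_u$ on $B$ and to 0 on $C$.

The incidence matrix has maximal minors $\pm1$ and left null vector $\mathbf 1_B-\mathbf 1_C$. So the Jacobian has absolute value $\alpha^{-b}w(B)=\alpha^{-b-1}\sum_ey_e$. The density of the weights is $\exp(-(1+1/\alpha)\sum_ey_e)$. Integrating over $y\in(0,\infty)^{s-1}$ gives $(s-1)\alpha^{-b-1}(1+1/\alpha)^{-s}$, as claimed. $\square$

**Theorem 3.** *For $G(n,c/n)$ with independent exponential weights, the expected number of unbalanced pairs is*
$$n\int_0^1\frac{c\,p(\alpha)q(\alpha)}{(1+\alpha)^2}\,d\alpha+o(n).$$
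*If $c\ne2e$, then w.h.p. every unbalanced pair has $O(\log n)$ agents, with a constant depending on $c$.*

*Proof.* Let $\beta^H$ be the exchange ratios of $H=G-(B\cup C)$. Almost surely, $(B,C)$ is an unbalanced pair if and only if the following hold for some $T$:

- (a) $T\subseteq G$ and $B$ is independent;
- (b) $T$ carries some $\alpha\in(0,1)$;
- (c) no edge joins $B$ to $\{\beta^H<1/\alpha\}$, and no edge joins $C$ to $\{\beta^H<\alpha\}$.

Suppose that these hold. Extend $\beta^H$ by $\alpha$ on $B$ and $1/\alpha$ on $C$. The resulting vector satisfies (P1) and (P2), so it is $\beta$ by Lemma 1. Almost surely no agent of $H$ has ratio $\alpha$, so $(B,C)$ is a pair.

Conversely, let $(B,C)$ be an unbalanced pair. The restriction of $\beta$ to $H$ satisfies (P1) and (P2), so it equals $\beta^H$, and (c) follows. By canceling cycles, the flow from $C$ to $B$ can be supported on a forest. All components of this forest have the same ratio of $C$-weight to $B$-weight. Almost surely there is thus only one component, which gives (a) and (b).

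There are $b^{d-1}d^{b-1}$ choices of $T$. Given $H$, all weights and the edges inside $B\cup C$, condition (c) has probability
$$(1-c_n/n)^{\,b|\{\beta^H<1/\alpha\}|+d|\{\beta^H<\alpha\}|}.\tag{12}$$
For fixed $b,d$, the expected number of sets of size $s$ containing a cycle is $O(1)$, so multiple choices of $T$ are negligible. By Lemma 7 and Theorem 1 applied to $H$, the expected number of pairs with these sizes is $n\int_0^1\rho_{b,d}(\alpha)d\alpha+o(n)$, where
$$\rho_{b,d}(\alpha)=\frac{(s-1)b^{d-1}d^{b-1}}{b!\,d!}\cdot\frac{c^{s-1}\alpha^{d-1}}{(1+\alpha)^s}\,e^{-cbq(\alpha)-cdp(\alpha)}.$$
Put $\lambda=cp/(1+\alpha)$ and $\lambda'=c\alpha q/(1+\alpha)$. By (6),
$$\frac{ce^{-cq}}{1+\alpha}=\lambda e^{-\lambda'},\qquad\frac{c\alpha e^{-cp}}{1+\alpha}=\lambda'e^{-\lambda}.$$
Writing $\mathrm{Po}$ for a Poisson variable, we get
$$\rho_{b,d}(\alpha)=\frac{s-1}{c\alpha bd}\Pr(\mathrm{Po}(d\lambda)=b)\Pr(\mathrm{Po}(b\lambda')=d).\tag{13}$$

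*The number of pairs.* Start a branching process from one $B$-individual and one $C$-individual. Each $B$-individual has $\mathrm{Po}(\lambda')$ children of type $C$, and each $C$-individual has $\mathrm{Po}(\lambda)$ children of type $B$. Exactly $(s-1)b^{d-2}d^{b-2}$ spanning trees contain a given edge. So the total population is $(b,d)$ with probability
$$(s-1)b^{d-2}d^{b-2}\,\frac{\lambda^{b-1}\lambda'^{\,d-1}e^{-b\lambda'-d\lambda}}{(b-1)!\,(d-1)!}=\frac{c\alpha}{\lambda\lambda'}\,\rho_{b,d}(\alpha).$$
By Lemma 4(3), $\lambda\lambda'<1$, so the process dies out. Hence $\sum_{b,d}\rho_{b,d}=\lambda\lambda'/(c\alpha)=cpq/(1+\alpha)^2$. At most $n/s_0$ pairs have more than $s_0$ agents, so the first claim follows on letting $s_0\to\infty$.

*The size of pairs.* Let $c\neq2e$. The matrix
$$\begin{pmatrix}1&-\sqrt\lambda\\-\sqrt{\lambda'}&1\end{pmatrix}$$
has bounded entries, and by Lemma 4(3) its determinant is bounded away from 0. Thus there is $\delta>0$, depending only on $c$, with
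$$(\sqrt b-\sqrt{d\lambda})^2+(\sqrt d-\sqrt{b\lambda'})^2\ge2\delta s.$$
If $\sqrt d$ is replaced by $\sqrt{d-1}$ in the second square, the sum is still at least $\delta s-1$. Now use $s-1\le bd$, $\lambda'\le c\alpha$ and the Chernoff bound $\Pr(\mathrm{Po}(x)=j)\le e^{-(\sqrt x-\sqrt j)^2}$ in (13). Uniformly in $\alpha$,
$$\rho_{b,d}(\alpha)\le b\Pr(\mathrm{Po}(d\lambda)=b)\Pr(\mathrm{Po}(b\lambda')=d-1)\le se^{1-\delta s}.$$

Take $\varepsilon=\delta/(6c)$. By Theorem 2 and its proof, w.h.p. all unbalanced pairs have at most $\varepsilon n$ agents, and the two fractions in Theorem 1 are uniformly within $\varepsilon$ of their limits. On this event, the graph $H$ belonging to any unbalanced pair satisfies
$$|\{\beta^H<\alpha\}|\ge(p(\alpha)-2\varepsilon)n,\qquad|\{\beta^H<1/\alpha\}|\ge(q(\alpha)-2\varepsilon)n.$$
These inequalities depend only on $\alpha$ and the weighted graph $H$. For large $n$, (12) bounds the expected number of triples $(B,C,T)$ satisfying them and (a)–(c) by
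$$ne^{3c\varepsilon s}\int_0^1\rho_{b,d}(\alpha)d\alpha\le nse^{1-\delta s/2}$$
for all $b,d$. The sum over $b+d\ge(4/\delta)\ln n$ tends to 0. $\square$

An algorithm that removes one pair per round, as that of [15] does, thus takes linearly many rounds in expectation on these networks.

### 4.3 Independent Sets

Let $\mathrm{IS}$ be the maximum weight of an independent set of $G$. Let $\mathrm{LP}$ be the maximum of $w\cdot x$ over $x\in[0,1]^V$ with $x_u+x_v\le1$ on every edge.

All vertices of this polytope have entries in $\{0,\frac12,1\}$ [12]. Under the substitution $x=(1+z)/2$, its half-integral points are the labelings, and independent sets are the labelings with entries in $\{-1,1\}$. By Lemma 1, $\mathrm{LP}=(w(V)+F)/2$, and almost surely the optimum equals $\frac12$ exactly on $K$.

**Theorem 4.** *For $G(n,c/n)$ with independent exponential weights,*
$$\frac{\mathrm{LP}}n\to\frac{p_-+p_+}2+\frac{cp_-p_+}4,$$
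*and the optimal solution has $\theta(c)n+o(n)$ entries equal to $\frac12$. If $c>2e$, there is $\gamma>0$ such that w.h.p. $\mathrm{LP}-\mathrm{IS}\ge\gamma n$.*

*Proof.* The first two claims follow from Theorems 1 and 2.

Let $c>2e$, and suppose that $\mathbb E[\mathrm{LP}-\mathrm{IS}]=o(n)$ along some sequence. Then Lemma 6 applies with $\Lambda=\{-1,1\}$. In this case $P=Q$, which contradicts $p_-<p_+$. So $\liminf\mathbb E[\mathrm{LP}-\mathrm{IS}]/n>0$.

Resampling the weight of one agent and its edges to earlier agents changes each optimum by at most the sum of the old and new weights. By the Efron–Stein inequality, both optima have variance $O(n)$. Chebyshev's inequality finishes the proof. $\square$

## 5 Conclusion

We have described the bottleneck decomposition of $G(n,c/n)$ with exponential endowments. Exact reciprocity reaches a positive fraction of the agents precisely above average degree $2e$. Away from this threshold, all other trade takes place in pairs of at most logarithmic size. The same threshold marks the end of asymptotic tightness for the edge relaxation of independent set.

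Two questions remain open. We do not know the orders of the largest pairs at $c=2e$, beyond the bound $o(n)$. We also do not know for which other endowment laws the balanced pair is the only possible pair of linear size, since our classification of the fixed points relies on the memoryless property.

## Appendix

**Proof of Lemma 2.** Let $a$ be a left vertex. We may assume $X_J(a,\alpha)>0$. Let $I$ be optimal for $J$ at level $\alpha$, so that $a\in I$. Let $I'$ be optimal for $J'-a$ at level $\alpha+\delta$.

Let $D$ be the component of $a$ in the subgraph induced by $I\triangle I'$. Its left part $D_L$ lies in $I$, and its right part $D_R$ lies in $I'$. Both $I\triangle D$ and $I'\triangle D$ are independent. Restricting them to $J-a$ and $J'$ respectively gives
$$X_J(a,\alpha)\le\alpha w(D_L)-w(D_R)+w(D_R\cap Z),$$
$$X_{J'}(a,\alpha+\delta)\ge(\alpha+\delta)w(D_L)-w(D_R)-w(D_L\cap Z).$$
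So the second gain minus the first is at least $\delta w(D_L)-w(D\cap Z)$. This is nonnegative if $D$ misses $Z$. Otherwise $D$ contains a path from $a$ to $Z$, and it is nonnegative by hypothesis.

For a right vertex $a$, we may assume $X_J(a,\alpha+\delta)>0$. Take $I$ optimal for $J$ at level $\alpha+\delta$, and $I'$ optimal for $J'-a$ at level $\alpha$. Now $D_R\subseteq I$ and $D_L\subseteq I'$. The same exchange gives
$$X_{J'}(a,\alpha)-X_J(a,\alpha+\delta)\ge\delta w(D_L)-w(D\cap Z)\ge0.\qquad\square$$

**Proof of Lemma 4.** Put $\xi=-\ln p$ and $\eta=-\ln q$. System (6) is equivalent to
$$\xi e^\eta+\eta e^\xi=c,\qquad\alpha=\frac{\eta e^{-\eta}}{\xi e^{-\xi}},$$
and the quantity in part (3) is $\xi\eta$. For $\xi>\eta$ we have $\ln(\xi/\eta)<(\xi-\eta)/\sqrt{\xi\eta}$, while $\alpha\le1$ means $\ln(\xi/\eta)\ge\xi-\eta$. Hence
$$\xi>\eta\ \text{ and }\ \alpha\le1\quad\Longrightarrow\quad\xi\eta<1.\tag{14}$$

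*Solutions at $\alpha=1$.* There is exactly one diagonal solution $\xi=\eta=\eta_*$, given by $\eta_*e^{\eta_*}=c/2$. Put $p_*=e^{-\eta_*}$. Note that $\eta_*-1$ has the sign of $c-2e$.

A solution with $\xi>\eta$ lies on the curve $\xi e^{-\xi}=\eta e^{-\eta}$ with $\eta<1<\xi$, and satisfies $c/2=\xi e^\eta$. Along this curve, (14) gives
$$\frac{d}{d\xi}\ln(\xi e^\eta)=\frac{1-\xi\eta}{\xi(1-\eta)}>0,$$
and $\xi e^\eta$ runs from $e$ to $\infty$. So such a solution exists exactly when $c>2e$, and it is then unique. It satisfies $\eta<\eta_*<\xi$. With $x=\xi-\eta$, it has $\xi=x/(1-e^{-x})$, $\eta=x/(e^x-1)$ and $q-p=2x/c$.

*Their values.* Let $c>2e$, put $a=c/2$ and $\phi(p)=e^{-ap}$, and define
$$\Phi(p)=\phi(p)+\phi(\phi(p))+ap\,\phi(p)-1.$$
At a solution, $\Phi(p)$ equals (7). Moreover,
$$\Phi'(p)=a^2\phi(p)\big(\phi(\phi(p))-p\big).$$
The last factor has no zero in $(p_-,p_*)$. It vanishes at $p_*$ with derivative $\eta_*^2-1>0$, so it is negative on that interval. Thus $\Phi(p_*)<\Phi(p_-)=\Phi(p_+)$, which proves part (2).

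*Solutions at $\alpha<1$.* The points with $\xi\ge\eta$ on the curve $\xi e^\eta+\eta e^\xi=c$ are parametrized by $\eta\in(0,\eta_*]$. Implicit differentiation gives
$$\frac{d\ln\alpha}{d\eta}=(1-\xi\eta)\,\frac{e^\eta/\eta+e^\xi/\xi}{e^\eta+\eta e^\xi}.$$
By (14), this is positive wherever $\alpha<1$. Also $\alpha\to0$ and $\xi\to c$ as $\eta\to0$, while $\alpha=1$ at $\eta_*$. So the set where $\alpha<1$ is an initial interval, on which $\alpha$ increases strictly from 0 to 1. This gives existence, uniqueness and continuity.

The right endpoint of the interval solves (6) at $\alpha=1$ and has $\xi\eta\le1$. For $c>2e$ it is therefore not the diagonal solution, and for every $c$ it is $(p_-,p_+)$. This proves part (1).

Finally, $\xi\eta$ is continuous, tends to 0 as $\alpha\to0$, and is below 1 on the interval by (14). At the right endpoint it is below 1 for $c<2e$ because $\eta_*<1$, and for $c>2e$ by (14). This proves part (3). $\square$
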